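# Optimal Waiting Times for Multiserver Jobs That Need More Than the Slack Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiserver job holds several servers at once. Hong and Wang found the optimal order of the mean waiting time in large systems where every job needs fewer servers than the *slack capacity*, the mean number of idle servers. They left the opposite case open. We study that case, with preemption, Poisson arrivals, exponential service times and a fixed number of job types. A second source of delay appears: small jobs must be kept waiting so that they can fill the gaps between large ones.

We first bound the optimal queue length on both sides by a deterministic packing cost, for arbitrary server needs. In heavy traffic, if the largest jobs carry a constant share of the load, this gives the optimal order outside an arbitrarily small fraction of loads. Periodic timetables attain that order. We then assume that every type carries a constant share and that needs are $O(n/\log n)$ on $n$ servers. We express the packing cost by a linear program and bound it through an *approximate greatest common divisor* of the large needs.

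For needs $1$ and $n^\gamma$, slack $n^\alpha$ with $0<\alpha<\gamma<1$, and a typical load mix, the optimal mean waiting time is $\Theta(n^{-\alpha}+n^{\gamma-1})$. With more types and a typical mix, divisible needs give the worst exponent and random needs give the best.

## 1 Introduction

Many jobs in a computing cluster hold several servers for their whole runtime. The number they hold, their *server need*, ranges over orders of magnitude. In a well-utilized cluster, a single job can need more servers than are idle on average.

Hong and Wang (2024) obtained sharp waiting-time bounds in regimes where the number of servers, the needs and the load grow together. They showed that the Smallest-Need-First (SNF) policy has the optimal order. Their analysis requires every need to be smaller than the slack capacity, so that the servers left over by a greedy packing can be written off. Once a need exceeds the slack, writing them off can make the system unstable. Hong and Wang list the removal of this requirement as an open direction. We address two questions.

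- *What is the optimal mean waiting time when server needs exceed the slack capacity?*
- *Which features of the needs determine it, and what kind of policy attains it?*

### 1.1 Model and performance metric

There are $n$ servers and $I$ job types, with integer needs $\ell_1\le\dots\le\ell_I=\ell_{\max}\le n$. Type $i$ jobs arrive as a Poisson process of rate $\lambda_i>0$ and have exponential service times of rate $\mu_i$, all independent. Preemption is free. We write $Q^*$ for the infimum, over policies, of the mean number of waiting jobs. By Little's law, the optimal mean waiting time is $T_w^*=Q^*/\lambda$, where $\lambda=\sum_i\lambda_i$.

### 1.2 Scaling regimes

The slack capacity is $\delta=n-\sum_i\ell_i\lambda_i/\mu_i$. For this introduction, let $\delta=n^\alpha$ and $\ell_i=\Theta(n^{\gamma_i})$, where
$$0=\gamma_1<\dots<\gamma_k<\alpha<\gamma_{k+1}<\dots<\gamma_I=\gamma<1. \tag{1}$$
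Let every type carry a constant share of the load. Hong and Wang proved $T_w^*=\Theta(n^{-\alpha})$ for $\gamma<\alpha<(1+\gamma)/2$. Condition (1) places us in the triangle $\alpha<\gamma$ that their results exclude.

### 1.3 Results

In the regimes (1), our results read as follows. Section 4 gives the general statements.

- **A new phase.** For two types and a typical load mix,
$$T_w^*=\Theta\left(n^{-\alpha}+n^{\gamma-1}\right).$$
The order found by Hong and Wang therefore persists exactly up to the line $\alpha+\gamma=1$. Beyond that line the exponent no longer depends on the slack, and we also find the leading constant.

- **The arithmetic of the needs sets the exponent.** Let the mix be typical. If $\ell_{k+1}$ divides the larger needs, then
$$T_w^*=\Theta\left(n^{-\alpha}+n^{\gamma_{k+1}-\gamma_k-1}\right),$$
and no needs of these magnitudes do worse. If the needs are random and $\zeta=1-\sum_{i>k}(1-\gamma_i)$ differs from $\alpha$, then
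$$T_w^*=\Theta\left(n^{-\alpha}+n^{\zeta-\gamma_k-1}\mathbf 1\{\zeta>\alpha\}\right),$$
and no needs do better.

- **Timetables are order-optimal.** These orders are attained by periodic schedules that are computed from the arrival rates and never observe the queues.

For example, take needs of orders $1$, $n^{0.7}$ and $n^{0.8}$, with slack $n^{0.6}$. The optimal mean waiting time has order $n^{-0.3}$ if the needs are powers of two, and order $n^{-0.6}$ if they are random.

### 1.4 Technical challenges

Workload bounds miss the new delay. Suppose the needs are $1$ and $H\gg\delta$, and on average $m+\frac12$ large jobs must be in service, for an integer $m$. Serving $m+1$ of them displaces about $H/2$ small jobs. Serving $m$ leaves about $H/2$ servers that only a backlog of small jobs can fill. So order $H$ jobs wait even if there is no randomness at all.

We isolate this effect with a fluid model that removes the randomness but keeps the integer configurations. Two difficulties remain. The gaps that large jobs can leave depend on the lattice points near a hyperplane, which we control with the geometry of numbers. Also, a policy can build up and release its stock of small jobs over time, so the bounds must cover time-varying stocks.

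### 1.5 Organization of the paper

Section 2 reviews related work. Sections 3 and 4 give the model and the main results. Section 5 contains preliminaries, and Sections 6–10 contain the proofs.

## 2 Related work

**Multiserver jobs in large systems.** The closest work is Hong and Wang (2024), which builds on the queueing-probability bounds of Wang, Xie and Harchol-Balter (2021). Anselmi and Doncel (2024) obtain zero waiting by partitioning the servers. Zychlinski, Chan and Dong (2023) study the idleness caused by priority rules and prove many-server optimality of an index rule. Grosof and Ayhan (2025) treat First-Come-First-Serve with needs $1$ and $n$, letting the load approach capacity before $n$ grows. These papers do not determine the optimal waiting time in the regimes (1).

**A fixed number of servers.** Grosof, Harchol-Balter and Scheller-Wolf (2022) and Grosof, Scully, Harchol-Balter and Scheller-Wolf (2022) use divisible needs to keep all servers busy. Stolyar (2004) and Xie et al. (2026) prove heavy-traffic optimality results for the generalized switch under resource pooling. With $n$ fixed, our packing cost stays bounded as the load approaches capacity, so it is invisible in those limits.

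**Precomputed schedules and safety stocks.** Chen, Grosof and Berg (2025) show that precomputed schedules which ignore queue lengths are throughput-optimal, and they analyze their response times. Our timetables are deterministic policies of the same kind. Tracking a fluid solution with safety stocks is a classical idea (Maglaras 2000), and Stolyar and Zhong (2013) use safety stocks under packing constraints. Here the size of the stock is itself the leading cost.

**Tools.** Our drift arguments follow Kingman (1962) and Eryilmaz and Srikant (2012). The lower bound in Theorem 2(a) adapts Hong and Wang's workload argument, including their infinite-server comparison. Section 8 uses the transference theorem of Mahler (1939) in the manner of lattice flatness arguments (Kannan and Lovász 1988).

## 3 Model

**Scheduling policies.** Let $X_i(t)$ and $Z_i(t)\le X_i(t)$ count the type $i$ jobs in the system and in service. The vector $Z(t)$ lies in the set of *configurations*
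$$\mathcal Z=\{z\in\mathbb Z_+^I:\ell\cdot z\le n\}.$$
A policy may use the observed history and randomization, and it changes $Z$ finitely often in finite time. The system starts empty. The mean queue length of a policy $\pi$ is
$$Q^\pi=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\sum_i\big(X_i(t)-Z_i(t)\big)\,dt.$$
Put $a_i=\lambda_i/\mu_i$, $\rho_i=\ell_ia_i/n$ and $Q^*=Q^*(a)=\inf_\pi Q^\pi$. When $a$ varies, the service rates stay fixed.

A *timetable* is a periodic step function $z(t)\in\mathcal Z$. Used as a policy, it serves $\min(X_i(t),z_i(t))$ jobs of type $i$.

**Congestion term.** Let $\hat\rho=\min\{r:a\in r\operatorname{conv}\mathcal Z\}$. We always assume $\hat\rho<1$, that is, $a$ lies in the stability region. Define
$$K=\frac1{1-\hat\rho}\ge\frac n\delta .$$

**Packing cost.** A *cycle* for $a$ consists of a timetable $z$ and a function $x(t)\in\mathbb R_+^I$ with the same period. The function $x$ is Lipschitz apart from finitely many upward jumps per period, and it satisfies
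$$\dot x_i\ge\mu_i\big(a_i-\min(x_i,z_i)\big)\quad\text{almost everywhere}. \tag{2}$$
The cost of the cycle is the time average of $\sum_i(x_i-z_i)^+$. The *packing cost* $F(a)$ is the infimum of these costs, with $\inf\emptyset=\infty$. It is nondecreasing in $a$.

**Scaling regimes.** In asymptotic statements $n\to\infty$, while $I$ and the $\mu_i$ are fixed. Theorems 3 and 4 use two assumptions.

**Assumption 1 (Large needs).** $\delta=O(\ell_{\max})$ and $\ell_{\max}=O(n/\log n)$.

**Assumption 2 (Every type is common).** There is a constant $\rho_0>0$ with $\rho_i\ge\rho_0$ for all $i$.

**Small and large types.** Under Assumption 1, after passing to a subsequence, there is an index $k<I$ such that $\ell_i=o(\delta)$ for $i\le k$ and $\ell_i=\Omega(\delta)$ for $i>k$. We call these types *small* and *large*. A subscript $L$ restricts a vector to the large types. Put
$$J=I-k,\qquad H=\ell_{k+1},\qquad B=\sum_{i\le k}\ell_ia_i .$$
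Let $\mathcal Z_L=\{y\in\mathbb Z_+^J:\ell_L\cdot y\le n\}$. For real $y$, define the *gap*
$$h_a(y)=n-\sum_{i\le k}\ell_ia_i-\ell_L\cdot y .$$
This is the room that $y$ leaves to small jobs beyond their mean demand. It can be negative.

## 4 Main results

The first two theorems hold for all $n$, all needs and all loads in the stability region.

**Theorem 1 (Reduction to packing).** *For every $\epsilon\in(0,1)$,*
$$F\big((1-\epsilon)a\big)-\frac I\epsilon\;\le\;Q^*(a)\;\le\;F\big((1+\epsilon)a\big)+\frac I\epsilon .$$
*The upper bound also holds for the infimum over timetables.*

Every upper bound below comes from this theorem, so it also holds for timetables. To remove $\epsilon$, we consider the loads $a^u=(1-u/K)a$ for $u\in[0,1]$. Their slack capacities and congestion terms are within a factor of two of those of $a$.

**Theorem 2 (Congestion plus packing).**

*(a) With $\mu_{\min}=\min_i\mu_i$,*
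$$\frac{\mu_{\min}}{240\mu_I}\,\rho_IK-\sqrt{\frac n{\ell_{\max}}}\;\le\;Q^*(a)\;\le\;IK+\sum_i\frac n{\ell_i}.$$

*(b) Let $\eta\in(0,1)$. For all $u\in[0,1]$ outside a set of measure at most $\eta$,*
$$|Q^*(a^u)-F(a^u)|\le\frac{101I}{\eta}\,K^{1/4}\big(K+F(a^u)\big)^{3/4}.$$

*Consequently, suppose that $\eta$ is fixed, $\rho_I=\Omega(1)$ and $K=\omega(\sqrt{n/\ell_{\max}})$. Then at the loads in (b),*
$$Q^*=\Theta(K+F),\qquad\text{and}\qquad Q^*=(1+o(1))F\ \text{ if }F=\omega(K).$$

Assumptions 1 and 2 imply the conditions on $\rho_I$ and $K$, so under them
$$Q^*=\Omega(K)=\Omega(n/\delta). \tag{3}$$
If $k=0$, part (a) then gives $Q^*=\Theta(K)$ at every load. It remains to evaluate the packing cost when small jobs are present.

Let $\|\cdot\|$ denote the distance to the nearest integer.

**Definition 1.** For $\tau>0$, let $p$ be the least positive integer such that $\|p\ell_i/H\|\le\tau\ell_i/n$ for all $i>k$. The *approximate greatest common divisor* of the large needs is $g_\tau=H/p$.

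Thus $1\le g_\tau\le H$. For every $y\in\mathcal Z_L$, the triangle inequality gives
$$\|\ell_L\cdot y/g_\tau\|\le\tau. \tag{4}$$

**Theorem 3 (Bounds from the approximate divisor).** *Suppose Assumptions 1 and 2 hold and $k\ge1$. Put $c_J=J(J!)^2$ and $\tau_0=c_J/\rho_0$.*

*(a) We have $K=\Theta(n/\delta)$. With $g=g_{\tau_0}$,*
$$Q^*=O\Big(\frac n\delta+\frac g{\ell_k}\mathbf 1\{2c_Jg>\delta\}\Big).$$
*A timetable with period one and at most $I$ configurations satisfies this bound.*

*(b) Fix $\tau\in(0,1/4)$ and let $g=g_\tau$. If $\delta\le\tau g/2$ and $\|(n-B)/g\|\ge2\tau$, then*
$$Q^*=\Omega\Big(\frac n\delta+\frac g{\ell_k}\Big).$$

The condition on $B$ excludes a fraction $4\tau$ of each interval of length $g$. When (b) applies and $g_\tau=\Theta(g_{\tau_0})$, the two bounds match. When $g_{\tau_0}=o(\delta)$, part (a) matches (3). The next theorem needs no arithmetic condition.

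**Definition 2.** A *plan* for $a$ is a random pair $(S,Y)\in\mathbb R_+\times\mathcal Z_L$ such that
$$\mathbb EY\ge a_L,\qquad \mathbb E\big[\min(h_a(Y),S)\,\big|\,S\big]\ge0 .$$
Let $P(a)$ be the infimum of $\mathbb ES/\ell_k$ over plans.

This is a linear program in the law of $(S,Y)$, and $P$ is nondecreasing in $a$. The variable $S$ is the stock of small jobs, measured in servers. A gap can be filled only up to $S$, and the small jobs must break even at each stock level.

**Theorem 4 (Linear program for the packing cost).** *Suppose Assumptions 1 and 2 hold and $k\ge1$. Let $\kappa=\max_{i\le k}\mu_i/\min_{i\le k}\mu_i$. For each $\xi\in(0,1)$ there is a constant $C_\xi$ such that, for all large $n$ and all $0<\epsilon\le\delta/(4n)$,*
$$\frac1\kappa P\big((1-\epsilon)a\big)-\frac I\epsilon\;\le\;Q^*(a)\;\le\;(1+3\xi)P\big((1+\epsilon)a\big)+\frac{C_\xi}\epsilon .$$
*Consequently, fix $\eta\in(0,1)$. At the loads $a^u$, for $u$ outside a set of measure at most $\eta$, we have $Q^*=\Theta(n/\delta+P)$. At those loads, $Q^*=(1+o(1))P$ if $\kappa=1$ and $P=\omega(n/\delta)$.*

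We now specialize to (1). In a *random mix*, the shares $\rho_i/\sum_j\rho_j$ are drawn from a fixed density on the simplex, supported away from its boundary. An order bound holds *in probability* if, for each $\eta>0$, it holds for large $n$ with probability at least $1-\eta$ and with constants depending on $\eta$. This is the meaning of "typical" above.

**Corollary 1 (Parameterized scaling regimes).** *Assume (1) and Assumption 2.*

*(a) For all needs and mixes, $T_w^*=\Omega(n^{-\alpha})$ and $T_w^*=O(n^{-\alpha}+n^{\gamma_{k+1}-\gamma_k-1})$. In particular $T_w^*\to0$, and $T_w^*=\Theta(n^{-\alpha})$ if $\alpha+\gamma\le1$.*

*(b) Suppose that $H$ divides all large needs, and that the fractional part $\beta$ of $\ell_L\cdot a_L/H$ stays bounded away from $0$ and $1$. Then the upper bound in (a) is the exact order. If also $\kappa=1$ and $\alpha+\gamma_{k+1}-\gamma_k>1$, then*
$$T_w^*=(1+o(1))\frac{\beta H}{\lambda\ell_k}.$$
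*Under a random mix, $\beta$ is asymptotically uniform on $[0,1]$.*

*(c) Let $\zeta=1-\sum_{i>k}(1-\gamma_i)$, assume $\zeta\ne\alpha$, and let the mix be random. For all needs, in probability,*
$$T_w^*=\Omega\big(n^{-\alpha}+n^{\zeta-\gamma_k-1}\mathbf 1\{\zeta>\alpha\}\big).$$
*This is the exact order, in probability, if each $\ell_i$ is uniform on the integers in $[n^{\gamma_i},2n^{\gamma_i}]$, independently of the other needs and of the mix.*

## 5 Proof roadmap and preliminaries

Theorem 1 follows by running the stochastic and fluid systems under one schedule. Theorem 2 adds a workload bound and a continuity property of monotone functions. The rest of the work for Theorems 3 and 4 is deterministic. We use three lemmas.

**Lemma 1 (Time slicing).** *Let $\nu_t$ be a periodic step function whose values are distributions on $\mathcal Z$. Let $x$ be as in a cycle, with (2) replaced by*
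$$\dot x_i\ge\mu_i\big(a_i-\mathbb E_{\nu_t}\min(x_i,Z_i)\big). \tag{5}$$
*Then $F(a)$ is at most the time average of $\sum_i(x_i-a_i)$.*

*Proof.* Fix $\xi>0$. Cut the period into cells of length at most $\xi/(n\max_i\mu_i)$, on each of which $\nu_t$ is constant and each $x_i$ varies by at most $\xi$. Let $\bar x_i$ be the supremum of $x_i$ on the current cell. Within each cell, let $z(t)$ use each configuration for the fraction of time given by $\nu_t$. Then
$$b_i(t)=\mu_i\int_0^t\big(\mathbb E_{\nu_s}\min(\bar x_i,Z_i)-\min(\bar x_i,z_i(s))\big)\,ds \tag{6}$$
vanishes at cell boundaries, and $|b_i|\le\xi$. The function $\tilde x_i=x_i+b_i+2\xi$ lies between $\bar x_i$ and $x_i+3\xi$. Its derivative is at least $\mu_i(a_i-\min(\bar x_i,z_i))$, so $(z,\tilde x)$ is a cycle.

Integrating (2) over a period shows that $\min(\tilde x_i,z_i)$ has average at least $a_i$. The cost is therefore at most the average of $\sum_i(\tilde x_i-a_i)$. Let $\xi\to0$. ∎

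**Lemma 2 (Tight cycles).** *In the definition of $F(a)$, we may require that $x$ is continuous and satisfies (2) with equality. In such a* tight *cycle, $x\ge a$, the average of $\min(x_i,z_i)$ is $a_i$, and the cost is the average of $\sum_i(x_i-a_i)$.*

*Proof.* Given a cycle, solve (2) with equality, starting from $x(0)$. By comparison for scalar Lipschitz equations, the solution is nonnegative and stays below $x$. The one-period map is monotone and continuous, so its iterates decrease to a fixed point. This gives a periodic solution of no greater cost.

For this solution, $e^{\mu_it}(x_i-a_i)$ is nondecreasing, and periodicity forces $x_i\ge a_i$. The remaining claims follow by integrating over a period. ∎

**Lemma 3 (Monotone functions are mostly flat).** *Let $f:[0,1]\to\mathbb R_+$ be nonincreasing, $K>0$ and $\eta\in(0,1)$. Put $r=r(u)=\frac\eta{100}\big(K/(K+f(u))\big)^{3/4}$. For $u$ outside a set of measure at most $\eta$, we have $[u-r,u+r]\subset[0,1]$ and*
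$$f(u-r)-f(u+r)\le K^{1/4}(K+f(u))^{3/4}.$$

*Proof.* The function $\psi=(K/(K+f))^{1/2}$ is nondecreasing, with values in $(0,1]$. Call $u$ bad if $\psi(u+s)-\psi(u-s)>20s/\eta$ for some interval $[u-s,u+s]\subset[0,1]$. Disjoint intervals of this kind have $\sum s\le\eta/20$. By the Vitali covering lemma, the bad points have measure at most $10\cdot\eta/20$.

Discard the bad points and those within $\eta/4$ of an endpoint. At any remaining $u$,
$$\psi(u+r)-\psi(u-r)\le\psi(u)^{3/2}/5,$$
and hence $\psi(u-r)\ge\frac45\psi(u)$. Since $f=K\psi^{-2}-K$, the mean value theorem gives
$$f(u-r)-f(u+r)\le2K\big(\tfrac45\psi(u)\big)^{-3}\,\psi(u)^{3/2}/5\le K\psi(u)^{-3/2}.\qquad∎$$

## 6 Proof of Theorem 1 (reduction to packing)

Both bounds use $\varphi(d)=(d^+)^2/2$, which satisfies $\varphi(d\pm1)\le\varphi(d)\pm d^++\frac12$.

**Upper bound.** Take a cycle $(z,x)$ for $(1+\epsilon)a$ and run its timetable. Put $D_i=X_i-x_i$. If $D_i>0$, then $Z_i=\min(X_i,z_i)\ge\min(x_i,z_i)$, so
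$$\lambda_i-\mu_iZ_i-\dot x_i\le-\epsilon\lambda_i.$$
Upward jumps of $x_i$ cannot increase $\varphi(D_i)$. Hence the drift of $\varphi(D_i)$ is at most
$$-\epsilon\lambda_iD_i^++\tfrac12(\lambda_i+\mu_iZ_i). \tag{7}$$
Departures cannot outnumber arrivals, so $\mathbb E\int_0^T\mu_iZ_i\,dt\le\lambda_iT$. All moments are finite at finite times, and $\varphi\ge0$. Dynkin's formula therefore gives
$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb ED_i^+\,dt\le\frac1\epsilon. \tag{8}$$
The bound follows from $X_i-Z_i\le(x_i-z_i)^++D_i^+$.

**Lower bound.** Fix a policy with $Q^\pi<\infty$. Put $M=Q^\pi+I/\epsilon$, and drive a fluid with the policy's own schedule:
$$\dot x_i=(1-\epsilon)\lambda_i-\mu_i\min(x_i,Z_i(t)),\qquad x_i(0)=M+n+1 .$$
Now put $D_i=x_i-X_i$. If $D_i>0$, then $x_i>Z_i$, so $\dot x_i-\lambda_i+\mu_iZ_i=-\epsilon\lambda_i$. Thus (7) and (8) hold again.

Let $q(t)=\sum_i(x_i-Z_i)^+$, which is at most $\sum_i(X_i-Z_i+D_i^+)$. By Fatou's lemma, some sample path satisfies $\liminf_T\frac1T\int_0^Tq\le M$. Fix this path and $\xi\in(0,1)$. The function $\int_0^T(q-M-\xi)\,dt$ is unbounded below. Let $T$ be the first time it equals $-1$. Then $q(T-)\le M+\xi$, so
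$$x_i(T)\le M+\xi+n\le x_i(0).$$
Repeating $(Z,x)$ on $[0,T)$ periodically therefore gives a cycle for $(1-\epsilon)a$, and its cost is less than $M+\xi$. Let $\xi\to0$. ∎

## 7 Proof of Theorem 2 (congestion plus packing)

**Upper bound in (a).** With $\epsilon=1/K$, the vector $(1+\epsilon)a$ is the mean of a distribution on $\mathcal Z$. Apply Lemma 1 with this distribution and $x_i=n/\ell_i$, and then apply Theorem 1.

**Lower bound in (a).** Put $m=n/\ell_{\max}$. Since $\operatorname{conv}\mathcal Z$ is down-closed in $\mathbb R_+^I$, there is $w\ge0$ with $w\cdot z\le1$ on $\mathcal Z$ and $w\cdot a=\hat\rho$. We claim that
$$\max_iw_i\le2/m,\qquad w_I\ge1/(2m). \tag{9}$$
The first bound holds because $\lfloor n/\ell_i\rfloor\ge m/2$ jobs of type $i$ fit together.

For the second, $\ell\cdot a\le\hat\rho n$ implies that $w_j\ge\ell_j/n$ for some $j$. The point $a/\hat\rho$ is a mixture of configurations with $w\cdot z=1$, and one of them contains a type $I$ job. Replacing that job by $\lfloor\ell_I/\ell_j\rfloor$ jobs of type $j$ gives another configuration. Hence $w_I\ge\lfloor\ell_I/\ell_j\rfloor w_j\ge\ell_I/(2n)$.

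Fix a policy with $Q^\pi<\infty$. The time-averaged laws of $(X(t),Z(t))$ are tight. Let $(X,Z)$ have a subsequential limit law. It has three properties.

1. By Fatou's lemma, $\mathbb E\sum_i(X_i-Z_i)\le Q^\pi$.
2. Every Lipschitz function of $X$ has expected drift zero. Indeed, its drift is bounded. Also $\mathbb E\sum_iX_i(t)$ is Lipschitz in $t$ with bounded time averages, so it is $o(t)$. In particular, $\mathbb EZ=a$.
3. $X$ stochastically dominates a vector of independent Poisson$(a_i)$ variables. This holds because each job stays at least as long as it would with infinitely many servers.

Let $W=\sum_iw_i(X_i-a_i)/\mu_i$. These properties and (9) give
$$\mathbb EW\le\frac{2Q^\pi}{m\mu_{\min}},\qquad \mathbb EW^-\le\frac{(\sum_iw_i^2a_i)^{1/2}}{\mu_{\min}}\le\frac{\sqrt{2/m}}{\mu_{\min}}.$$
So both $\mathbb E|W|$ and $w_I/\mu_I$ are at most $A=3(Q^\pi+\sqrt m)/(m\mu_{\min})$.

Let $f$ be a convex function with $f'(s)=\min((s+2A)^+,5A)$. We use convexity for every transition, and keep the quadratic term for type $I$ arrivals. The drift of $f(W)$ is then at least
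$$f'(W)\,w\cdot(a-Z)+\frac{\lambda_Iw_I^2}{2\mu_I^2}\mathbf 1\{|W|\le2A\}.$$
Here $w\cdot(a-Z)\ge-1/K$, and $\mathbb P(|W|\le2A)\ge\frac12$. Taking expectations and using $a_I=\rho_Im$ gives
$$\frac{5A}K\ge\frac{a_Iw_I^2}{4\mu_I}\ge\frac{\rho_I}{16m\mu_I}.$$
Substituting for $A$ yields the bound.

**Part (b).** Apply Lemma 3 to $f(u)=F(a^u)$, which is finite by Lemma 1. With $\epsilon=r/K$,
$$a^{u+r}\le(1-\epsilon)a^u\le(1+\epsilon)a^u\le a^{u-r}. \tag{10}$$
Theorem 1 now gives $|Q^*(a^u)-f(u)|\le f(u-r)-f(u+r)+IK/r$, which proves (b).

For the consequence, note that the error in (b), divided by $F$, tends to zero as $F/K\to\infty$. When $F=O(K)$, part (b) gives $Q^*=O(K)$ and part (a) gives $Q^*=\Omega(K)$. ∎

## 8 Proof of Theorem 3 (bounds from the approximate divisor)

Throughout this section, $\epsilon=\delta/(4n)$. To round a number *without bias* is to choose at random between its floor and ceiling so that the mean is unchanged. We write $\mathbf e_i$ for a unit vector.

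### 8.1 Upper bound

We use Mahler's transference theorem (Mahler 1939; Cassels 1959, Chapter VIII) in the following form. Let $\mathcal B\subset\mathbb R^J$ be an origin-symmetric convex body. Suppose that $\max_{v\in\mathcal B}p\cdot v\ge c$ for every nonzero integer vector $p$. Then $\frac{(J!)^2}c\mathcal B$ contains $J$ linearly independent integer vectors.

Put $d=c_Jg$, so that $d=o(n)$. Let
$$\mathcal B=\{v\in\mathbb R^J:\ |\ell_iv_i|\le\rho_0n\text{ for all }i>k,\ \ |\ell_L\cdot v|\le d\}.$$

**Lemma 4.** *For large $n$, every $y\in\mathbb R^J$ is the mean of a random integer vector $Y$ with $Y-y\in\mathcal B$.*

*Proof.* Suppose that a nonzero integer vector $p$ has $\max_{\mathcal B}p\cdot v<c_J$. Testing with $v=\rho_0n(\mathbf e_i/\ell_i-\mathbf e_j/\ell_j)$ gives
$$|p_i/\ell_i-p_j/\ell_j|<\tau_0/n\quad\text{for all }i,j>k .$$
After a change of sign, some $p_j$ is positive. Since $\tau_0/n<1/\ell_{\max}$ for large $n$, it follows that $p_{k+1}\ge1$. The display also gives $|p_{k+1}\ell_i/H-p_i|\le\tau_0\ell_i/n$, so $p_{k+1}\ge H/g$ by Definition 1. But then $v=(d/H)\mathbf e_{k+1}\in\mathcal B$ has $p\cdot v\ge d/g=c_J$, a contradiction.

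Mahler's theorem therefore provides linearly independent integer vectors $v^1,\dots,v^J\in\mathcal B/J$. Expand $y$ in this basis and round each coefficient without bias. The error lies in $\mathcal B$ by convexity and symmetry. ∎

Let $a'=(1+\epsilon)a$, so that $\ell\cdot a'\le n-3\delta/4$. Apply Lemma 4 to $a'_L$. By Assumption 2, $Y\ge0$. By Carathéodory's theorem, we may assume that $Y$ takes at most $J+1\le I$ values. The variable $V=\ell_L\cdot(a'_L-Y)$ has mean zero and satisfies $|V|\le d$.

We define a random configuration $Z$ and a constant vector $x$.

- For $i>k$, let $Z_i=Y_i$ and $x_i=n/\ell_i$.
- For $i<k$, let $Z_i=\lceil a'_i\rceil$ and $x_i=a'_i$.
- If $d\le\delta/2$, let $Z_k=\lceil a'_k\rceil$ and $x_k=a'_k$.
- If $d>\delta/2$, let $Z_k=\lceil a'_k+V/\ell_k\rceil$ and $x_k=a'_k+d/\ell_k$.

Since $d\le\rho_0n$, we have $Z\ge0$. In both cases $\ell\cdot Z\le\ell\cdot a'+k\ell_k+\delta/2$, which is at most $n$ because $\ell_k=o(\delta)$. Moreover, $\mathbb E\min(x_i,Z_i)\ge a'_i$ for all $i$. In particular $\hat\rho\le1/(1+\epsilon)$, which proves $K=\Theta(n/\delta)$.

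In a period of length one, run each value of $Z$ for a time equal to its probability. Define $b_i$ by (6), with $\bar x=x$. As in Lemma 1, the functions $x_i+b_i(t)+\max|b_i|$ complete a cycle for $a'$. Its cost is at most
$$\sum_i\big(x_i-a'_i+2\max|b_i|\big).$$
For $i>k$, both $x_i$ and $\max|b_i|$ are $O(n/H)=O(n/\delta)$. For $i\le k$ the summand is zero, except when $i=k$ and $d>\delta/2$. In that case $\max|b_k|\le2\mu_kd/\ell_k$, so the summand is $O(d/\ell_k)$. By the proof of Theorem 1, the mean queue length under this timetable exceeds the cost of the cycle by at most $I/\epsilon=4In/\delta$. This proves (a).

### 8.2 Lower bound

By (4) and the condition on $B$, every $y\in\mathcal Z_L$ has $|h_a(y)|\ge\tau g$. Now let $a'=(1-\epsilon)a$ and $h=h_{a'}$. Since $\epsilon B\le\tau g/8$, we have $|h|\ge7\tau g/8$ on $\mathcal Z_L$.

Observe a tight cycle for $a'$ at a uniformly random time. Since $\mathbb Ez\ge a'$,
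$$\mathbb Eh(z_L)\le n-\ell\cdot a'\le5\delta/4\le5\tau g/8 .$$
Therefore $\mathbb Eh(z_L)^-=\frac12\big(\mathbb E|h(z_L)|-\mathbb Eh(z_L)\big)\ge\tau g/8$. Because $x\ge a'$ and $z\in\mathcal Z$,
$$\ell_k\sum_{i\le k}(x_i-z_i)^+\ge\Big(\sum_{i\le k}\ell_i(a'_i-z_i)\Big)^+\ge h(z_L)^- .$$
So $F(a')\ge\tau g/(8\ell_k)$, and Theorem 1 gives $Q^*\ge\tau g/(8\ell_k)-4In/\delta$. Together with (3), this proves (b). ∎

## 9 Proof of Theorem 4 (linear program for the packing cost)

### 9.1 Lower bound

By Theorem 1, it suffices to show that $P(a)\le\kappa F(a)$ for every $a$. Observe a tight cycle at a uniformly random time. With $\bar\mu=\max_{i\le k}\mu_i$, put
$$Y=z_L,\qquad S=\bar\mu\sum_{i\le k}\frac{\ell_i}{\mu_i}(x_i-a_i),\qquad V=\sum_{i\le k}\ell_i\big(\min(x_i,z_i)-a_i\big).$$
Since $x\ge a$, we have $S\ge0$ and $V\le S$. Since $z\in\mathcal Z$, we have $V\le h_a(Y)$.

Also $\dot S=-\bar\mu V$. For continuous $\phi$, the product $V\phi(S)$ is thus the derivative of a periodic function, and it has mean zero. Hence $\mathbb E[V\mid S]=0$. Together with $\mathbb EY\ge a_L$, this shows that $(S,Y)$ is a plan. By Lemma 2, $\mathbb ES/\ell_k$ is at most $\kappa$ times the cost of the cycle.

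### 9.2 Upper bound

If $\epsilon<2I\ell_k/(\rho_0n)$, then Theorem 3(a) already gives $Q^*=O(n/\delta+H/\ell_k)=O(1/\epsilon)$. We may therefore assume that
$$\epsilon B/2\ge I\ell_k. \tag{11}$$
Put $a'=(1+\epsilon/2)a$, $a''=(1+\epsilon)a$ and $h=h_{a''}$. Then $0\le h(a''_L)\le\delta=o(n)$. We turn a plan for $a''$ into a cycle for $a'$.

A *mode* is a stock $s\ge0$ together with a distribution of $Y\in\mathcal Z_L$ such that $\mathbb E\min(h(Y),s)\ge0$.

**Lemma 5.** *Let $y\ge0$ satisfy $Hy_{k+1}\ge I\ell_{\max}$ and $h(y)\ge0$. For large $n$, there is a mode with stock $H$ and mean $y$ in which $|h(Y)-h(y)|\le H$.*

*Proof.* For $i>k+1$, round $y_i$ without bias. Then obtain $Y_{k+1}$ by rounding the nonnegative number $y_{k+1}-\sum_{i>k+1}\ell_i(Y_i-y_i)/H$ without bias. This gives $\mathbb EY=y$ and $|h(Y)-h(y)|\le H$. As $h(Y)\ge-H\ge-B$, we have $Y\in\mathcal Z_L$. Finally, $\min(h(Y),H)\ge h(Y)-h(y)$, and the right side has mean zero. ∎

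Taking $y=a''_L$ shows that $P(a'')$ is finite. Condition a nearly optimal plan on $S$, and apply Carathéodory's theorem to the vector $(S,\mathbb E[Y\mid S])$. We obtain at most $I+1$ modes, with stocks $s_j$, means $y^j$ and probabilities $p_j>0$, such that
$$\sum_jp_j(y^j-a''_L)\ge0,\qquad\sum_jp_js_j\le\ell_k\big(P(a'')+1\big). \tag{12}$$

**Step 1: Removing large stocks.** Let $\theta=I\ell_{\max}/(\rho_0n)=o(1)$. Suppose $s_j>H$. Every mode has $h(y^j)\ge0$, so Lemma 5 applies to $(1-\theta)y^j+\theta a''_L$. Replace mode $j$ by the resulting mode, with weight $p_j/(1-\theta)$. Its contribution to the first sum in (12) is unchanged. All stocks are now at most $H$.

**Step 2: Removing very negative gaps.** Call $y\in\mathcal Z_L$ *deep* if $h(y)<-\rho_0n$. In any mode, the deep configurations have probability at most $H/(\rho_0n)=o(1)$. For deep $y$, let
$$y'=a''_L+\tfrac{\rho_0}2(y-a''_L).$$
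Since $h(y)\ge-n$, we have $-\rho_0n/2\le h(y')\le\delta-\rho_0^2n/2$. Round each coordinate of $y'$ without bias. This changes the gap by $o(n)$, so every outcome has its gap in $[-\rho_0n,0]$ and lies in $\mathcal Z_L$.

Replace $y$ by this rounding, with $2/\rho_0$ times the mass. The contribution to the first sum in (12) is unchanged. The contribution to the mode inequality does not decrease, because $(2/\rho_0)h(y')\ge h(y)$. The total mass of each mode grows by a factor $1+o(1)$, which we absorb into its weight.

Now normalize the weights. The first inequality in (12) still holds, every gap is at least $-\rho_0n$, and
$$\bar s:=\sum_jp_js_j\le(1+o(1))\,\ell_k\big(P(a'')+1\big). \tag{13}$$

**Step 3: Rounds.** Define a base stock $s_0=\xi\bar s+\ell_k$, and put $t_j=\mu_k^{-1}\log(1+s_j/s_0)$. Then $s_0+s_j\le3H$ and $t_j=O(\log n)$. By Jensen's inequality,
$$\sum_jp_jt_j\le\mu_k^{-1}\log(1+1/\xi).$$
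Let $\Delta=CH/(\epsilon n)$. Since $a_{k+1}\ge\rho_0n/H$ and $H/(\epsilon n)=\Omega(1)$, we can choose the constant $C$, depending on $\xi$, so that
$$\mu_k\Delta\ge1/\xi,\qquad\Delta\epsilon a_{k+1}/2>4\sum_jp_jt_j. \tag{14}$$

A *round* in mode $j$ has two phases.

- The *service phase* has length $\Delta$. In it, $Y$ has the distribution of mode $j$.
- The *drain phase* has length $t_j$. In it, $Y$ is given by Lemma 5 applied to $a'_L-4\mathbf e_{k+1}$, so that $h(Y)\ge3H$.

In both phases, let $Z_L=Y$, let $Z_i=\lceil a'_i\rceil$ for $i<k$, and let $Z_k=\lceil a'_k+h(Y)/\ell_k\rceil$. Step 2 ensures that $Z_k\ge0$. By (11), $\ell\cdot Z\le n-\epsilon B/2+k\ell_k\le n$.

For $i<k$, put $x_i=a'_i$. Put $x_k=a'_k+\sigma(t)/\ell_k$, where $\sigma$ is defined as follows.

- At the start of the round, $\sigma$ jumps from $s_0$ up to $s_0+s_j$.
- It stays constant during the service phase. There (5) follows from the mode inequality.
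- It decays exponentially at rate $\mu_k$ during the drain phase, ending at $s_0$. There $Z_k\ge x_k$, so (5) holds with equality.

**Step 4: Ordering the rounds.** Over a round in mode $j$, the integral of $\mathbb EY-a'_L$ equals
$$U^j=\Delta(y^j-a'_L)-4t_j\mathbf e_{k+1}.$$
By (12) and (14), every coordinate of $\sum_jp_jU^j$ is positive. Choose positive integers $m_j$ whose proportions are so close to $p_j$ that
$$\sum_jm_jU^j\ge0,\qquad \frac{\sum_jm_js_j}{\sum_jm_j}\le\bar s+\ell_k.$$
Give the rounds of mode $j$ the labels $r/m_j$ for $r\in\mathbb Z$. Run all rounds in increasing order of label, breaking ties by $j$. This sequence is periodic. Any block of consecutive rounds contains $vm_j+O(1)$ rounds of each mode $j$, where $v\ge0$ is the range of its labels.

For $i>k$, the integral of $|a'_i-\mathbb EY_i|$ over one round is at most $\Delta n/H+4t_j$. This is $O(1/\epsilon)$, because Assumption 1 gives $1/\epsilon=\Omega(\log n)$. It follows that the integral of $a'_i-\mathbb EY_i$ over any time interval is at most $O(1/\epsilon)$. Hence
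$$x_i(t)=\frac n{\ell_i}+\mu_i\sup_{t'\le t}\int_{t'}^t(a'_i-\mathbb EY_i)\,ds$$
is periodic, Lipschitz and $O(1/\epsilon)$. It satisfies (5), since $x_i\ge Y_i$.

**Step 5: The cost.** A round in mode $j$ lasts at least $\Delta$, and the integral of $\sigma-s_0$ over it is at most $s_j(\Delta+1/\mu_k)$. By (14), the average of $\sigma$ is at most
$$s_0+(1+\xi)(\bar s+\ell_k)\le(1+2\xi)\bar s+3\ell_k .$$
Lemma 1 and (13) give $F(a')\le(1+3\xi)P(a'')+O(1/\epsilon)$ for large $n$. Theorem 1, applied with $\epsilon/2$, completes the upper bound.

### 9.3 The consequence

Apply Lemma 3 to $f(u)=P(a^u)$, and take $\epsilon=r/K$. Then $\epsilon\le\delta/(4n)$, and (10) holds. The loads $a^u$ satisfy the assumptions uniformly in $u$, with $\rho_0/2$ in place of $\rho_0$. So at the remaining loads, for each fixed $\xi$,
$$P/\kappa-O(E)\le Q^*\le(1+3\xi)P+O(E),\qquad E=K^{1/4}(K+P)^{3/4}.$$
The claims now follow from (3) and $K=\Theta(n/\delta)$, as at the end of Section 7. For the leading constant, let $\xi\to0$ after $n\to\infty$. ∎

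## 10 Proof of Corollary 1 (parameterized scaling regimes)

Since $\ell_1=\Theta(1)$ and $\rho_1\ge\rho_0$, we have $\lambda=\Theta(n)$. Part (a) follows from (3), Theorem 3(a) and $g_\tau\le H$.

Under a random mix, $B/(n-\delta)$ has a fixed density. By the Riemann–Lebesgue lemma, $B/g$ is therefore asymptotically uniform modulo one whenever $0<g\le H$. So $\beta$ is asymptotically uniform, and the condition on $B$ in Theorem 3(b) holds with probability $1-4\tau-o(1)$.

**Part (b).** Here $g_\tau=H$ for every $\tau$, and $(n-B)/H$ equals $\beta+o(1)$ modulo one. Theorem 3(b), with small $\tau$, gives the order.

For the constant, we solve the linear program. Put $v=(1-\beta)H-\delta$, which is positive for large $n$. Given a plan, let
$$R=\ell_L\cdot Y/H-\lfloor\ell_L\cdot a_L/H\rfloor.$$
Then $R$ is an integer, $\mathbb ER\ge\beta$, and $h_a(Y)=H-v-HR$. We claim that
$$\mathbb E[R\mid S]\le S/(S+v).$$
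If $S\le H-v$, checking $R\le0$ and $R\ge1$ separately shows that $\min(h_a(Y),S)\le S-(S+v)R$, and the claim follows. If $S>H-v$, then $\mathbb E[h_a(Y)\mid S]\ge0$ gives $\mathbb E[R\mid S]\le(H-v)/H\le S/(S+v)$.

Jensen's inequality now yields $\mathbb ES\ge\beta v/(1-\beta)$. Equality is attained by taking $S$ constant and rounding $a_L$ as in Lemma 5, for then $R\in\{0,1\}$. Thus
$$P(a)=\frac\beta{\ell_k}\Big(H-\frac\delta{1-\beta}\Big).$$
Apply Theorem 4 with $\epsilon=\delta/(4n)$. Scaling $a$ by $1\pm\epsilon$ changes $\beta$ by $o(1)$ and keeps the slack $o(H)$. Also $1/\epsilon=o(H/\ell_k)$. Hence $Q^*=(1+o(1))\beta H/\ell_k$.

**Part (c).** By Minkowski's linear forms theorem, the inequalities
$$|p|\le\prod_{i>k+1}\frac n{\tau\ell_i},\qquad\Big|\frac{p\ell_i}H-p_i\Big|\le\frac{\tau\ell_i}n\quad(i>k+1)$$
have a nonzero integer solution. Since $\tau\ell_i/n<1$, the solution has $p\ne0$. So for all needs and fixed $\tau$,
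$$g_\tau\ge H\prod_{i>k+1}\frac{\tau\ell_i}n=\Omega(n^\zeta).$$
If $\zeta>\alpha$, Theorem 3(b) therefore applies with probability $1-4\tau-o(1)$. If $\zeta<\alpha$, the lower bound is (3).

Now let the needs be random. Condition on $H$, and put $t=M\max(n^\zeta,n/H)$ with $M\ge1$. Fix a positive integer $p\le H/t$ and an index $i>k+1$. Write $g=H/p$ and $L_i=n^{\gamma_i}$.

The values of $\ell_i$ with $\|\ell_i/g\|\le\tau_0\ell_i/n$ lie in $O(L_i/g)$ intervals of length $O(gL_i/n)$. They have probability $O(L_i/n+1/g)$, which is $O(L_i/n)$ because $g\ge n/H\ge n/L_i$. Independence and a union bound over $p$ give
$$\mathbb P(g_{\tau_0}\ge t\mid H)=O\Big(\frac Ht\prod_{i>k+1}\frac{L_i}n\Big)=O(1/M).$$
Outside this event, either $g_{\tau_0}\le Mn/H=O(n/\delta)$ or $g_{\tau_0}\le Mn^\zeta$. In both cases, Theorem 3(a) gives the matching upper bound. ∎

## 11 Conclusion and future work

When server needs exceed the slack capacity, the optimal queue has a congestion part and a packing part. Under Assumptions 1 and 2, the packing part is a stock of small jobs whose size depends on how nearly the large needs share a divisor. Divisible needs make full utilization easy to achieve, yet for typical load mixes in the regimes (1) they give the worst waiting-time exponent.

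Three questions remain open. (i) We do not determine the exact order at every load. The exceptional loads in Theorems 2 and 4 are those where the packing cost changes rapidly. (ii) Our explicit evaluations exclude rare job types and needs comparable to $n$, although Theorem 1 covers both. (iii) Timetables use the arrival rates and free preemption. It would be useful to have a simple rule that attains the same orders without the rates, and to know how much of the performance survives without preemption.
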